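# A Short Proof of Conservative Confidence Bounds for Possibly Dependent Software Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**—An assessor who sees software pass many tests may still doubt that the test outcomes were independent. Salako and Zhao determined the least posterior confidence such an assessor can have in a bound on the probability of failure on demand (*pfd*). Their proof discretises the prior, repeatedly moves probability mass, and passes to a limit. We give a short, self-contained proof that compares every admissible prior directly with the worst one. It rests on the monotonicity of the likelihood, one logarithmic derivative, and the elementary inequality behind the Neyman–Pearson lemma. The equality case shows that the worst-case prior is unique.

**Index Terms**—conservative Bayesian inference, software reliability, dependent tests, Neyman–Pearson lemma

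## 1 Introduction

Suppose an on-demand system has handled $n$ test demands without failure, and an assessor must say how confident they are that its unknown *pfd*, $X$, is at most $b$. The assessor has a prior density for $X$. About the dependence between tests they can state only two things: **i)** the probability that successive outcomes are negatively correlated; **ii)** the probability that they are positively correlated. Many joint priors agree with these beliefs, and *conservative Bayesian inference* (CBI) asks for the one that gives the least posterior confidence.

Salako and Zhao [1] found this prior. It places all of the negative correlation on one interval of *pfd* values below $b$, and all of the positive correlation on one interval above $b$. The theorem is theirs. This paper contributes:

1. a direct proof of the theorem, with no discretisation, sequences of priors or convergence arguments (Section 4 and Appendix A);
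2. a precise account of the sense in which the solution is unique (Sections 4 and 5, and Appendix B).

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 states the theorem, Section 5 illustrates it, and Section 6 compares the proofs. Section 7 concludes.

## 2 Related Work

### 2.1 Conservative Assessments with Dependent Tests

CBI originates with Bishop *et al.* [2]. Salako and Zhao combined it with Klotz's model of dependent Bernoulli trials [3], first for a fully specified *pfd* density [1] and then for weaker beliefs about the *pfd* [4].

The closest work to ours is the proof in [1, Appendix B]. It cuts the parameter region into dyadic strips and replaces each prior by a sequence of discrete priors. It then exchanges mass between pairs of strips, distinguishes four cases according to where two auxiliary functions peak, and takes a limit. We use the same auxiliary functions, which appear in the theorem's statement. The observation that they are unimodal is also from [1], where it is argued from relative convexity with the aid of plots. We prove it by a different calculation.

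### 2.2 Robust Inference with a Prescribed Marginal

Lavine, Wasserman and Wolpert [5] study Bayesian bounds when prior marginals are specified. Salako and Muhammad [6] give a general framework for extremal ratios of expectations, with applications that include Markov chain likelihoods. They treat marginal-density constraints through convergent sequences of discretised problems, which are solved by fixed-point methods. Their framework covers far more than our argument does, but the present theorem needs neither approximation nor fixed points.

### 2.3 Threshold Arguments

Among events of a given probability, the integral of a random variable is largest over an event on which that variable exceeds a threshold. This is the idea of the Neyman–Pearson lemma [7]. It is also known as the bathtub principle [8, Theorem 1.14], and it underlies the trimming bounds of Horowitz and Manski [9]. We borrow its standard one-line proof and write it out in full. We know of no earlier application of it to the theorem of [1].

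## 3 Review: A Model of Testing Outcomes

In the Klotz model, test outcomes form a stationary two-state Markov chain. Each test fails with probability $x$, and a test that follows a failure fails with probability $\lambda$. The admissible parameters form the region

$$\mathcal R=\{(x,\lambda):\ 0\le x<1,\ \ 0\le\lambda\le1,\ \ (1-\lambda)x\le 1-x\}.$$

This region contains $(x,x)$ and $(x,1)$ for all $0\le x<1$, and it contains $(x,0)$ for $0\le x\le 1/2$. The probability of $n$ successes is

$$L(x,\lambda;n)=(1-x)\left(1-\frac{(1-\lambda)x}{1-x}\right)^{n-1}.\tag{1}$$

The large bracket is nonnegative on $\mathcal R$, so $L$ is nondecreasing in $\lambda$. It is strictly increasing in $\lambda$ when $x>0$ and $n\ge2$.

A prior for $(X,\Lambda)$ on $\mathcal R$ gives the posterior confidence

$$P(X\le b\mid n\text{ successes})=\frac{\mathbb E[L\,\mathbf 1_{X\le b}]}{\mathbb E[L\,\mathbf 1_{X\le b}]+\mathbb E[L\,\mathbf 1_{X>b}]},\tag{2}$$

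where $L$ abbreviates $L(X,\Lambda;n)$.

Tests are independent when $\lambda=x$. The likelihood lost by lowering $\lambda$ from $x$ to $0$, and that gained by raising it from $x$ to $1$, are the nonnegative functions

$$\begin{aligned}
g_l(x)&=(1-x)^n-\frac{(1-2x)^{n-1}}{(1-x)^{n-2}}, && 0\le x\le \tfrac12,\\
g_u(x)&=(1-x)-(1-x)^n, && 0\le x\le 1.
\end{aligned}\tag{3}$$

## 4 Conservative Confidence Bounds

As in [1], the assessor's beliefs are four items of *prior knowledge* (PK).

**Prior Knowledge 1** (marginal distribution). $X$ has a given density $f$ on $[0,1]$. We write $\mu(S)=\int_S f(x)\,dx$.

**Prior Knowledge 2** (negative correlation). $P(\Lambda<X)=\phi_1$.

**Prior Knowledge 3** (positive correlation). $P(\Lambda>X)=\phi_2$.

**Prior Knowledge 4** (enough mass on each side of $b$). $\phi_1\le P(X\le b)\le1-\phi_2$.

The two intervals in the theorem are located by two instances of the following problem, whose data are $(g,\alpha,\beta,\phi)$:

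$$\begin{gathered}
\text{minimise }\ |g(r)-g(s)|\ \text{ over }\ \alpha\le r<s\le\beta,\\
\text{s.t.}\quad g(\alpha)\le g(r),\qquad g(\beta)\le g(s),\qquad \mu([r,s])=\phi .
\end{gathered}\tag{4}$$

We state the theorem for $n\ge2$ and $\phi_1,\phi_2>0$. The degenerate cases are covered at the end of Appendix A.

**Theorem** (Salako and Zhao [1]). *Let $0<b<1/2$ and assume PK4. Problem (4) has a solution $(c_*^1,c_*^2)$ for the data $(g_l,0,b,\phi_1)$, and a solution $(c_1^*,c_2^*)$ for the data $(g_u,b,1,\phi_2)$. For any such solutions, let $I_l$ and $I_u$ be the respective open intervals with these endpoints.*

*Over all priors on $\mathcal R$ that satisfy PKs 1–3, the infimum of (2) is attained by the prior under which $X$ has density $f$ and*

$$\Lambda=\begin{cases}0,&X\in I_l,\\ 1,&X\in I_u,\\ X,&\text{otherwise.}\end{cases}\tag{5}$$

*The infimum is $1/(1+Q)$, where $Q=Q_u/Q_l$ and*

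$$\begin{aligned}
Q_u&=\int_{(b,1)\setminus I_u}(1-x)^nf(x)\,dx+\int_{I_u}(1-x)f(x)\,dx,\\
Q_l&=\int_{(0,b)\setminus I_l}(1-x)^nf(x)\,dx+\int_{I_l}\frac{(1-2x)^{n-1}}{(1-x)^{n-2}}f(x)\,dx.
\end{aligned}\tag{6}$$

*The intervals $I_l$ and $I_u$ are unique up to $\mu$-null sets. If $f>0$ almost everywhere, their four endpoints are unique.*

The prior (5) is the one drawn in [1, Fig. 2b]. In [1] the endpoints are called unique without any condition on $f$. Section 5.2 shows that, for general $f$, this has to be read up to null sets. The prior itself is unique for every $f$, as [1] remarks and Appendix B proves.

**Corollary.** *Under the theorem's hypotheses, (5) is the only prior that attains the infimum.*

## 5 Results: Two Examples

### 5.1 The Intervals as Threshold Sets

Appendix A shows that (4) selects the part of $[\alpha,\beta]$ on which $g$ is largest. For $n=2$ this can be seen directly, since $g_l(x)=x^2$ and $g_u(x)=x(1-x)$.

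Take $f\equiv1$, $b=1/4$ and $\phi_1=\phi_2=1/8$. Then $I_l=(1/8,1/4)$ lies against the bound $b$, while $I_u=(7/16,9/16)$ is centred on the peak of $g_u$. These two positions correspond to the two cases in the proof. Formula (6) gives $Q=1055/1156$, so the conservative confidence is about $0.523$. Assuming independence gives $37/64\approx0.578$.

### 5.2 A Density with Gaps

Take $n=2$, $b=0.1$, $\phi_1=1/4$ and $\phi_2=1/2$. Let $f=5$ on $[0,0.1]\cup[0.45,0.55]$, and $f=0$ elsewhere. For each $d\in[0.05,0.4]$, the pair $(\frac12-d,\frac12+d)$ is feasible in (4) for $g_u$ and has objective value zero. So the endpoints are not unique, although all of these pairs define the same prior.

## 6 Discussion

### 6.1 Where the Simplification Comes From

To make (2) small, one wants little likelihood below $b$ and much likelihood above it. Relative to independence, only negative correlation can reduce the former, and only positive correlation can increase the latter. The two expectations can therefore be bounded separately, each by a threshold inequality. PK4 lets one prior attain both bounds.

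This comparison replaces the strips, discrete priors, mass exchanges and limits of [1]. The positions of the peaks relative to $b$ never enter, so the four cases based on them also disappear. The optimisation over priors is all in Step 3 of Appendix A. Steps 1 and 2 identify the threshold sets with the intervals specified by (4).

### 6.2 Limitations

The argument uses the monotonicity of $L$ in $\lambda$, which can fail once failures are observed. It also uses the fact that (2) splits into contributions from two disjoint ranges of $X$. Other measures, such as the posterior mean *pfd*, may need the more general methods of [5], [6].

## 7 Conclusions

The conservative bound of [1] follows from a simple rule: place each kind of doubt about independence at the *pfd* values where it harms the reliability claim most. A Neyman–Pearson comparison proves that the rule is optimal, and unimodality shows that these values form intervals.

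## Appendix A: Proof of the Theorem

*Proof.* Call a continuous function on a closed interval *unimodal* if it strictly increases and then strictly decreases, where either part may be absent. The property passes to closed subintervals.

**Step 1) $g_l$ and $g_u$ are unimodal.**

The function $g_u$ is strictly concave. For $g_l$, let $0<x<1/2$ and put

$$z=\frac{1-2x}{(1-x)^2}=1-\Big(\frac{x}{1-x}\Big)^2\in(0,1).$$

Then $g_l=(1-x)^n(1-z^{n-1})>0$ and $x(1-x)z'=-2(1-z)$. Hence

$$x(1-x)\frac{g_l'}{g_l}=\frac{2(n-1)z^{n-2}(1-z)}{1-z^{n-1}}-nx=\frac{2(n-1)}{\sum_{k=0}^{n-2}z^{-k}}-nx.$$

Since $z$ decreases with $x$, the right side is strictly decreasing. So $g_l'$ vanishes at most once on $(0,1/2)$, and it can change sign only from positive to negative.

**Step 2) The solutions of (4) are threshold sets.**

Let $(g,\alpha,\beta,\phi)$ be either set of data. For $t$ between the minimum and maximum of $g$ on $[\alpha,\beta]$, the set

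$$S_t=\{x\in[\alpha,\beta]:g(x)\ge t\}$$

is a closed interval. Because $g$ takes each value at most twice and $\mu$ has no atoms, $\mu(S_t)$ is continuous in $t$. It falls from $\mu([\alpha,\beta])$, which is at least $\phi$ by PK4, to $0$. Fix the largest $t$ with $\mu(S_t)=\phi$, and write $S_t=[p,q]$. Note that $t\ge0$ and $p<q$.

The pair $(p,q)$ is feasible in (4). Indeed, $\alpha$ either equals $p$ or lies outside $S_t$, so $g(\alpha)\le g(p)$. Likewise $g(\beta)\le g(q)$.

Any feasible pair $(r,s)$ has $[r,s]\subseteq S_{\min\{g(r),g(s)\}}$, so this last set has mass at least $\phi$. By the choice of $t$,

$$\min\{g(r),g(s)\}\le t.\tag{7}$$

*Case 1: $g(p)=g(q)$.* Then $(p,q)$ solves (4), with value zero. Every solution has $g(r)=g(s)$ and $r<s$, so unimodality and (7) give $[r,s]=S_{g(r)}\supseteq S_t$.

*Case 2: $g(p)\ne g(q)$.* By left–right symmetry, assume $g(p)<g(q)$. Then $g(p)=t$ by (7). Also $g(q)>t$, which forces $q=\beta$ by continuity. Every feasible pair has $g(s)\ge g(\beta)>t$, and hence $g(r)\le t$ by (7). Therefore

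$$|g(r)-g(s)|\ \ge\ g(\beta)-t\ =\ |g(p)-g(q)|.$$

So $(p,q)$ solves (4). Every solution has $g(r)=t<g(s)$, which gives $[r,s]\subseteq S_t$.

In both cases a solution exists, and every solution interval is nested with $S_t$ and has the same mass. It therefore equals $S_t$ up to a $\mu$-null set, and equals it exactly if $f>0$ almost everywhere.

**Step 3) No prior gives less confidence than (5).**

Take any prior satisfying PKs 1–3. Let $G_l$ equal $g_l(X)$ when $X\le b$, and $0$ otherwise. Let $G_u$ equal $g_u(X)$ when $X>b$, and $0$ otherwise. Since $L$ is nondecreasing in $\lambda$,

$$\begin{aligned}
L\,\mathbf 1_{X\le b}&\ \ge\ (1-X)^n\,\mathbf 1_{X\le b}-G_l\,\mathbf 1_{\Lambda<X},\\
L\,\mathbf 1_{X>b}&\ \le\ (1-X)^n\,\mathbf 1_{X>b}+G_u\,\mathbf 1_{\Lambda>X}.
\end{aligned}\tag{8}$$

Let $(G,A,B)$ be either $(G_l,\{\Lambda<X\},\{X\in I_l\})$ or $(G_u,\{\Lambda>X\},\{X\in I_u\})$, and let $t\ge0$ be the corresponding threshold. By Step 2, almost surely $G\ge t$ on $B$ and $G\le t$ off $B$. Thus $(G-t)(\mathbf 1_B-\mathbf 1_A)\ge0$ almost surely. PKs 2 and 3 give $P(A)=P(B)$, so taking expectations yields

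$$\mathbb E[G\,\mathbf 1_A]\le\mathbb E[G\,\mathbf 1_B].\tag{9}$$

Now take expectations in (8), and apply (9) and PK1:

$$\begin{aligned}
\mathbb E[L\,\mathbf 1_{X\le b}]&\ \ge\ \int_0^b(1-x)^n\,d\mu-\int_{I_l}g_l\,d\mu\ =\ Q_l,\\
\mathbb E[L\,\mathbf 1_{X>b}]&\ \le\ \int_b^1(1-x)^n\,d\mu+\int_{I_u}g_u\,d\mu\ =\ Q_u.
\end{aligned}\tag{10}$$

Both $Q_l$ and $Q_u$ are positive, by (6) and PK4. Hence (2) is at least $Q_l/(Q_l+Q_u)=1/(1+Q)$.

Finally, (5) is a prior on $\mathcal R$ because $b<1/2$. It satisfies PKs 1–3, since $\mu(I_l)=\phi_1$ and $\mu(I_u)=\phi_2$. Substituting it into (1) gives equality in both lines of (10), so it attains the bound. ∎

**Degenerate cases.** The same formula for the infimum holds in the cases set aside in Section 4.

- If $\phi_1$ or $\phi_2$ is zero, the corresponding interval is taken to be empty, as in [1]. Then $A$ and $B$ are null events, so (9) is trivial and Step 2 is not needed for that interval. If $P(X\le b)$ is $0$ or $1$, every admissible prior gives that same value in (2), corresponding to $Q=\infty$ or $Q=0$.
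- If $n=1$, then $L=1-x$ does not depend on $\lambda$, and $g_l=g_u=0$. Every admissible prior attains $1/(1+Q)$, and any intervals of the required masses solve (4), so uniqueness is lost.

## Appendix B: Proof of the Corollary

*Proof.* Since $Q_l,Q_u>0$, a prior that attains the infimum gives equality in both lines of (10). It therefore gives equality in (9), and almost surely in (8).

Equality in (9) means that $(G-t)(\mathbf 1_B-\mathbf 1_A)=0$ almost surely. On $B$ we have $G>t$ almost surely, because $g=t$ at no more than two points. So $B\subseteq A$ up to a null event, and $P(A)=P(B)$ gives $A=B$ almost surely. In particular, $\Lambda=X$ almost surely on $\{X\notin I_l\cup I_u\}$.

Equality in (8) now gives $L=L(X,0;n)$ on $\{X\in I_l\}$ and $L=L(X,1;n)$ on $\{X\in I_u\}$, almost surely. As $L$ is strictly increasing in $\lambda$ there, $\Lambda$ is almost surely given by (5). ∎
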